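# Integer recourse models: convexity beyond the simple recourse case

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the expected value function of a complete pure integer recourse model is convex on the whole space of tender variables. The recourse matrix is integer and only the right-hand side is random. Klein Haneveld, Stougie and van der Vlerk treated this question for simple recourse.

We derive necessary conditions from the edges of the dual polytope. For totally unimodular recourse they yield a complete description of convexity in two cases: for all joint distributions with finite mean if the dual polytope is a zonotope, and for all dual polytopes if the components are independent and each has at least one light tail. In the second case only simple recourse models can be convex. For every model with a non-separable LP relaxation, we find the exact tail threshold at which independence and convexity become compatible.

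Finally, for two-sided simple integer recourse with fixed costs, we correct the known description of convexity. We also determine the exact worst-case error of convex approximation under a total variation bound on the density, improving the known bound by a factor of up to two.

## 1 Introduction

The integer recourse model that we study is
$$\inf_x\{cx+Q(Tx):Ax=b,\ x\ge0\},$$
with expected value function and second-stage value function
$$Q(z)=\mathbb E\,v(\xi-z),\qquad v(s)=\min\{qy:Wy\ge s,\ y\in\mathbb Z^n_+\},\qquad z,s\in\mathbb R^m .$$
We assume throughout that $W$ is an integer matrix, that $\mathbb E|\xi|<\infty$, and that the *dual polytope*
$$D=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$$
is nonempty and bounded, so that $v$ is finite everywhere. Convexity of $Q$ always means convexity on $\mathbb R^m$.

Klein Haneveld, Stougie and van der Vlerk [5] studied simple integer recourse, which reduces to the one-dimensional function
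$$\tilde Q(z)=q^+\,\mathbb E\lceil\xi-z\rceil^++q^-\,\mathbb E\lfloor\xi-z\rfloor^-,\qquad q^\pm\ge0,\quad q^++q^->0. \tag{1}$$
Let $\mathcal C$ be the class of distributions of $\eta-U$, where $\eta$ has finite mean and $U$ is uniform on $(0,1)$ and independent of $\eta$. We write $\xi\in\mathcal C$ if $\xi$ has such a distribution. Their main theorem [5, Theorem 3.1 and Corollary 3.4] says, within a class of densities of bounded variation, that both expectations in (1) are convex if and only if $\xi\in\mathcal C$. For other densities they gave convex approximations with a uniform error bound.

The approximations have since been extended to complete integer recourse [12, 15] and mixed-integer recourse [8, 11], and the bounds have been refined [7, 9, 13]. The class $\mathcal C$ is used for distributionally robust models in [1]. To our knowledge, the description of convexity itself has not been extended beyond simple recourse.

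After preliminaries in Section 2, we show in Section 3 that convexity forces the characteristic function of $\xi$ to vanish on certain lines parallel to the edges of $D$. If $W$ is totally unimodular and $D$ is a zonotope, this leads to necessary and sufficient conditions on an arbitrary joint distribution (Theorem 3.3). The theorem of [5] corresponds to $W=I$. We also show that (1) can be convex for fixed costs although $\xi\notin\mathcal C$, and we give the correct condition (Theorem 3.1).

Section 4 treats independent components. If each has a light tail, for instance because it is nonnegative, we describe convexity completely for every totally unimodular $W$ (Theorem 4.2). The tail condition is sharp (Theorem 4.3). Section 5 gives a worst-case optimal convex approximation of (1), and Section 6 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Review

We use three classical results.

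**Proximity** [2]. Consider a linear program in $n$ variables whose integer constraint matrix has subdeterminants at most $\Delta$ in absolute value. If it and the corresponding integer program have finite optima, then every optimal LP solution is within $\ell_\infty$-distance $n\Delta$ of an optimal integer solution.

We say that a random variable $\zeta$ *has a light tail* if
$$\int_1^\infty \frac{\log\Pr\{\zeta>t\}}{t^2}\,dt=-\infty ,$$
with $\log0=-\infty$, or if this holds for $-\zeta$. Examples are all nonnegative variables and all variables with an exponential moment.

**Beurling's theorem** [6, Chapter VII]. If $\zeta$ has a light tail, its characteristic function does not vanish identically on any nonempty open interval.

**Ingham's theorem** [4]. Let $\theta>0$ be nonincreasing on $(0,\infty)$, with $\int_1^\infty\theta(t)\,dt/t<\infty$. Then some nonzero continuous function with compact support has a Fourier transform that is $O(e^{-|t|\theta(|t|)})$ as $|t|\to\infty$.

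### 2.2 The dual polytope

Let $\hat v(s)=\max_{\lambda\in D}\lambda\cdot s$ be the value function of the LP relaxation, and put $r=v-\hat v$. By proximity $r$ is bounded. Moreover $v(s)=v(\lceil s\rceil)$. We call the model *integral* if $r=0$ on $\mathbb Z^m$. Every model with totally unimodular $W$ is integral.

Each edge of $D$ is parallel to a unique primitive integer vector whose first nonzero entry is positive. Let $\mathcal E$ be the set of these *edge directions*. Row $i$ is *coupled* if $\nu_i\ne0$ for some $\nu\in\mathcal E$ other than the unit vector $e_i$.

A polytope is the intersection of its vertex cones, and these are generated by edges. Hence no row is coupled if and only if $D$ is a *box* $\prod_i[l_i,h_i]$, where $l_i=h_i$ is allowed. In that case
$$\hat v(s)=\sum_i\big(l_is_i+(h_i-l_i)s_i^+\big),$$
so the LP relaxation has simple recourse.

The next lemma, proved in Appendix A.1, is a directional form of Gomory's asymptotic periodicity [3]. Related results appear in [10, 11].

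**Lemma 2.1** *For every finite $X\subset\mathbb Z^m$ there are positive integers $N,R$ and a constant $C$ such that, for all $u\in X$ and $s\in\mathbb R^m$,*
$$|r(s+Nu)-r(s)|\le C\big(\hat v(s+Ru)-2\hat v(s)+\hat v(s-Ru)\big). \tag{2}$$
*In particular, $r(s+Nu)=r(s)$ if $\hat v$ is affine on $[s-Ru,s+Ru]$.*

## 3 Convexity properties

### 3.1 Simple recourse

We start with the theorem of [5], extended to allow a linear term and freed from assumptions on a density.

**Lemma 3.1** *Let $\zeta$ have finite mean, let $l\in\mathbb R$, and put $J(z)=l\,\mathbb E\lceil\zeta-z\rceil+\gamma\,\mathbb E\lceil\zeta-z\rceil^+$.*

(i) *If $\gamma=0$ and $l\ne0$, then $J$ is convex if and only if $\zeta$ is uniform modulo 1. In that case $J$ is affine.*

(ii) *If $\gamma>0$, then $J$ is convex if and only if $\zeta\in\mathcal C$.*

PROOF. The function $P(z)=\mathbb E\lceil\zeta-z\rceil+z$ has period 1, and
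$$P(z)-P(0)=z-\Pr\{0<\zeta-\lfloor\zeta\rfloor\le z\},\qquad 0\le z<1.$$
So $P$ is constant exactly when $\zeta$ is uniform modulo 1. Periodic convex functions are constant, which proves (i).

Let $\gamma>0$. As the integer $k$ tends to infinity,
$$J(z+k)+lk\to l\,\mathbb E\lceil\zeta-z\rceil,\qquad J(z-k)-(l+\gamma)k\to(l+\gamma)\,\mathbb E\lceil\zeta-z\rceil .$$
One of $l$ and $l+\gamma$ is nonzero, so convexity of $J$ implies uniformity modulo 1. So does $\zeta\in\mathcal C$. By (i) it therefore suffices to treat $g(z)=\mathbb E\lceil\zeta-z\rceil^+$.

If $\zeta=\eta-U$, the identity $\mathbb E\lceil t-U\rceil^+=t^+$ gives $g(z)=\mathbb E(\eta-z)^+$, which is convex. Conversely, let $g$ be convex. Since $\mathbb E(\zeta-z)^+\le g(z)\le\mathbb E(\zeta+1-z)^+$, the function $G=1+g'_+$ is a cdf. Furthermore,
$$\Pr\{\zeta\le z\}=1+g(z+1)-g(z)=\int_z^{z+1}G(t)\,dt .$$
Thus $\zeta$ is distributed as $\eta-U$ with $\eta\sim G$, and $\eta$ has finite mean because $\zeta$ does. □

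**Theorem 3.1** *Let $\xi$ be a random variable with finite mean. Let $K\in\{0,1\}$ be independent of $\xi$, with $\Pr\{K=1\}=q^-/(q^++q^-)$. Then $\tilde Q$ is convex if and only if $\xi-K\in\mathcal C$.*

PROOF. Define
$$\begin{aligned}J(z)&=\mathbb E\big[q^+\lceil\xi-z\rceil^++q^-(\lceil\xi-z\rceil-1)^-\big]\\&=(q^++q^-)\,\mathbb E\lceil\xi-K-z\rceil^+-q^-\,\mathbb E\lceil\xi-K-z\rceil+\text{const}.\end{aligned}$$
By Lemma 3.1, $J$ is convex if and only if $\xi-K\in\mathcal C$. The function $J$ is right-continuous. It equals $\tilde Q$ wherever $\Pr\{\xi-z\in\mathbb Z\}=0$, hence outside a countable set. If $\tilde Q$ is convex, it is continuous, so $J=\tilde Q$. If $\xi-K\in\mathcal C$, then $\xi$ has no atoms, and again $J=\tilde Q$. □

**Example 3.1** Let $q^+=q^-$. Let $\xi$ be uniform within each of the six consecutive half-unit intervals of $[0,3)$, with masses $(1,2,0,0,2,1)/6$. On the half-unit intervals of $[-1,3)$, the variable $\xi-K$ then has masses $(1,2,1,2,2,1,2,1)/12$. This is the distribution of $\eta-U$, where $\eta$ takes the values $0,\frac12,\frac32,\frac52,3$ with probabilities $(1,1,2,1,1)/6$. So $\tilde Q$ is convex.

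However, $\xi\notin\mathcal C$. In a representation $\xi=\eta'-U$, the support of $\xi$ would force $\eta'\in\{1,3\}$, and the density would be constant on $(0,1)$. Thus $\mathcal C$ describes convexity for all costs simultaneously. The conclusion drawn after Corollary 3.1 of [5] does not hold for a fixed pair of costs.

### 3.2 Necessary conditions

The following property has no counterpart in the simple recourse case. Let $\varphi(\omega)=\mathbb E e^{\mathrm i\omega\cdot\xi}$.

**Definition 3.1** Let $\nu\in\mathbb Z^m$ be primitive, with support $S$. The vector $\xi$ is *$\nu$-uniform* if the joint distribution of $\nu\cdot\xi$ and $(\xi_i+y_i \bmod 1)_{i\in S}$ is the same for all $y\in\nu^\perp$.

Taking Fourier transforms on $\mathbb R\times(\mathbb R/\mathbb Z)^S$, we see that this is equivalent to
$$\varphi(2\pi k+t\nu)=0\quad\text{for all }t\in\mathbb R\text{ and all }k\in\mathbb Z^m\setminus\mathbb Z\nu\text{ supported in }S. \tag{3}$$
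Indeed, the shift by $y$ multiplies this value by $e^{2\pi\mathrm i k\cdot y}$, which equals 1 for all $y\in\nu^\perp$ exactly when $k\in\mathbb Z\nu$.

For $\nu=e_i$ the condition is empty. For $\nu=e_1\pm e_2$ it says that $\xi_1\bmod 1$ is uniform and independent of $\xi_1\pm\xi_2$.

We first isolate the contribution of a single edge.

**Lemma 3.2** *Let $[\lambda,\lambda+\gamma\nu]$ be an edge of $D$, with $\nu\in\mathcal E$ and $\gamma>0$. There are a positive integer $N$ and a function $a(j)=\gamma j^++a_0(j)$ on $\mathbb Z$, with $a_0(j+N)=a_0(j)$ for all large $|j|$, such that convexity of $Q$ implies convexity of*
$$Q_e(z)=\mathbb E\big[\lambda\cdot\lceil\xi-z\rceil+a(\nu\cdot\lceil\xi-z\rceil)\big].$$
*If the model is integral, then $a_0=0$.*

PROOF. Let $d$ be the sum of the integer outer normals of those constraints of $D$ that are tight on the edge. The edge is then the set of maximizers of $\mu\cdot d$ over $\mu\in D$. For $s$ in any bounded set and all large $t$, it follows that
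$$\hat v(s+td)=t\,\lambda\cdot d+\lambda\cdot s+\gamma(\nu\cdot s)^+ . \tag{4}$$
Choose a basis $u_1,\dots,u_{m-1}$ of the lattice $\Lambda=\mathbb Z^m\cap\nu^\perp$, and choose $u_m\in\mathbb Z^m$ with $\nu\cdot u_m=1$. Apply Lemma 2.1 to $X=\{d,u_1,\dots,u_m\}$.

By (4), the sequence $r(s+\ell Nd)$, $\ell=1,2,\dots$, is eventually constant. Call its limit $\rho(s)$. Again by (2) and (4),
$$\rho(s+Nu_i)=\rho(s)\ \text{ for }i<m,\qquad \rho(s+Nu_m)=\rho(s)\ \text{ if }|\nu\cdot s|\ge R. \tag{5}$$
Put
$$w(s)=\lim_{\ell\to\infty}\big(v(s+\ell Nd)-\hat v(\ell Nd)\big)=\lambda\cdot s+\gamma(\nu\cdot s)^++\rho(s).$$
Then $w(s)=w(\lceil s\rceil)$. The terms of the sequence are $O(1+|s|)$ uniformly in $\ell$. By dominated convergence, $\mathbb E w(\xi-z)$ is the limit of $Q(z-\ell Nd)-\hat v(\ell Nd)$, and so is convex if $Q$ is.

Now average $w(s+k)-\lambda\cdot k$ over the vectors $k=\sum_{i<m}k_iu_i$ with $k_i\in\{0,\dots,N-1\}$. This preserves convexity of the expectation. By (5) the average equals $\lambda\cdot\lceil s\rceil+a(\nu\cdot\lceil s\rceil)$, where $a_0(j)$ is the average of $\rho(ju_m+k)$. The periodicity of $a_0$ also follows from (5). In an integral model, $\rho=0$ on $\mathbb Z^m$. □

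**Theorem 3.2** *If $Q$ is convex, then $\xi$ is $\nu$-uniform for every $\nu\in\mathcal E$.*

PROOF. We keep the notation of the preceding proof. The function $Q_e(z)+\lambda\cdot z$ is convex and $\Lambda$-periodic. It is therefore invariant under all translations in $\nu^\perp$. The same is then true of
$$B(z)=Q_e(z-(N+1)u_m)-Q_e(z-Nu_m)-Q_e(z-u_m)+Q_e(z)=\mathbb E\,\beta(\nu\cdot\lceil\xi-z\rceil),$$
where $\beta(j)=a(j+N+1)-a(j+N)-a(j+1)+a(j)$.

The difference $a(j+N)-a(j)$ equals $\gamma N$ for large positive $j$ and $0$ for large negative $j$. Hence $\beta$ has finite support and $\sum_j\beta(j)=\gamma N\neq0$.

Let $\omega=2\pi k+t\nu$ be as in (3). Then $e^{\mathrm i\omega\cdot z}$ is a character of $\mathbb R^m/\Lambda$. The cubes $ju_m+(-1,0]^m$, $j\in\mathbb Z$, form a fundamental domain of this group, so $s\mapsto\beta(\nu\cdot\lceil s\rceil)$ is integrable on it. Fubini's theorem and the substitution $s=\xi-z$ give
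$$\int_{\mathbb R^m/\Lambda}B(z)e^{\mathrm i\omega\cdot z}\,dz=\varphi(\omega)\Big(\sum_j\beta(j)e^{-\mathrm ijt}\Big)\prod_{i=1}^m\int_0^1e^{\mathrm i\omega_i\tau}\,d\tau .$$
Since $\omega\notin\mathbb R\nu$, the character is nontrivial on $\nu^\perp$. The invariance of $B$ therefore makes the left side zero.

On the right, the trigonometric polynomial is nonzero and has only isolated zeros. For $i\in S$, the $i$th integral also has only isolated zeros as a function of $t$. For $i\notin S$ it equals 1, because $\omega_i=0$. Thus $\varphi(2\pi k+t\nu)=0$ for a dense set of $t$, and (3) follows by continuity. □

### 3.3 A complete description for zonotopes

A zonotope is a Minkowski sum of a point and finitely many segments. Every box is a zonotope.

**Theorem 3.3** *Let the model be integral, and let $\xi$ have any joint distribution with finite mean. If $Q$ is convex, then*

(a) *$\xi$ is $\nu$-uniform for every $\nu\in\mathcal E$;*

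(b) *$\xi_i\in\mathcal C$ whenever $e_i\in\mathcal E$;*

(c) *$\xi_i$ is uniform modulo 1 whenever $\lambda_i$ is a nonzero constant on $D$.*

*If $D$ is a zonotope, these conditions are also sufficient.*

PROOF. Condition (a) is Theorem 3.2. For (b), take an edge with direction $e_i$ in Lemma 3.2. Since $a_0=0$, Lemma 3.1(ii) applies to $Q_e$ as a function of $z_i$. In the situation of (c), $v(s)-\lambda_i\lceil s_i\rceil$ does not depend on $s_i$, and Lemma 3.1(i) applies.

Conversely, assume (a)–(c). A zonotope can be written as $D=\lambda^0+\sum_{\nu\in\mathcal E}\gamma_\nu[0,\nu]$ with $\gamma_\nu>0$. By integrality,
$$Q(z)=\sum_i\lambda^0_i\,\mathbb E\lceil\xi_i-z_i\rceil+\sum_{\nu\in\mathcal E}\gamma_\nu J_\nu(z),\qquad J_\nu(z)=\mathbb E\big(\nu\cdot\lceil\xi-z\rceil\big)^+ .$$
Suppose $\lambda_i$ is not constant on $D$. Then $\nu_i\ne0$ for some $\nu\in\mathcal E$, and $\xi_i$ is uniform modulo 1, either by (b) or by (3) with $t=0$ and $k\in\mathbb Ze_i\setminus\{0\}$. Together with (c), this makes the first sum affine. The terms $J_{e_i}$ are convex by (b) and Lemma 3.1.

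It remains to consider $\nu$ with two nonzero entries $\nu_i,\nu_j$. The number $\nu\cdot\lceil s\rceil$ is determined by $\nu\cdot s$ and the residues modulo 1 of the coordinates in the support of $\nu$. So (a) gives $J_\nu(z)=F(\nu\cdot z)$ for some function $F$.

Fix $t>0$ and put $Z=\nu\cdot\lceil\xi-z\rceil$. Subtracting $(t/\nu_i)e_i$ from $z$ increases $Z$ by a random amount $Y_i\ge0$. Subtracting $(t/\nu_j)e_j$ increases it by $Y_j\ge0$, and doing both increases it by $Y_i+Y_j$. By convexity of the positive part,
$$(Z+Y_i+Y_j)^+-(Z+Y_i)^+-(Z+Y_j)^++Z^+\ge0 .$$
Taking expectations gives $F(\tau-2t)-2F(\tau-t)+F(\tau)\ge0$, where $\tau=\nu\cdot z$. Thus $F$ is midpoint convex. It is also monotone, because $Y_i\ge0$, and hence convex. □

**Example 3.2** Two locations can buy a unit at cost 2, or ship a unit to the other location at cost 1:
$$W=\begin{pmatrix}1&0&1&-1\\0&1&-1&1\end{pmatrix},\qquad q=(2,2,1,1).$$
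Here $D=[0,e_1]+[0,e_2]+[0,e_1+e_2]$. So $Q$ is convex if and only if $\xi_1,\xi_2\in\mathcal C$ and $\xi_1\bmod1$ is independent of $\xi_1+\xi_2$. For instance, this holds for $\xi=\eta+(-U,U)$, where $\eta$ is any integrable random vector independent of $U$.

## 4 Independent right-hand side parameters

### 4.1 A complete description under light tails

Independence is a severe restriction in the presence of condition (3).

**Theorem 4.1** *Let $Q$ be convex, let row $i$ be coupled, and let $\xi_i$ be independent of the vector of the other components. Then the characteristic function $\varphi_i$ of $\xi_i$ vanishes in a neighbourhood of $2\pi k$ for every integer $k\ne0$. In particular, $\xi_i$ has no light tail.*

PROOF. Take $\nu\in\mathcal E\setminus\{e_i\}$ with $\nu_i\ne0$. Then $ke_i\notin\mathbb Z\nu$, so Theorem 3.2 gives
$$\varphi_i(2\pi k+t\nu_i)\;\mathbb E\exp\Big(\mathrm it\sum_{j\ne i}\nu_j\xi_j\Big)=0,\qquad t\in\mathbb R .$$
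The second factor is nonzero near $t=0$. The last assertion follows from Beurling's theorem. □

**Theorem 4.2** *Let the components of $\xi$ be independent, each with a light tail. If $Q$ is convex, then $D$ is a box. If the model is integral, then $Q$ is convex if and only if*

(a) *$D$ is a box $\prod_i[l_i,h_i]$;*

(b) *$\xi_i\in\mathcal C$ whenever $l_i<h_i$;*

(c) *$\xi_i$ is uniform modulo 1 whenever $l_i=h_i>0$.*

PROOF. If $Q$ is convex, no row is coupled by Theorem 4.1, so $D$ is a box. Theorem 3.3 applied to a box gives the rest. □

In particular, independent nonnegative demands never yield a convex $Q$ unless the LP relaxation has simple recourse.

### 4.2 Sharpness of the tail condition

Call $\Phi:[0,\infty)\to[0,\infty)$ a *weight* if it is concave and nondecreasing with $\Phi(0)=0$. We need two lemmas. The first is proved in Appendix A.2.

**Lemma 4.1** *Let $\Phi$ be a weight with $\int_1^\infty\Phi(t)t^{-2}dt<\infty$, and let $\delta>0$. There is a positive smooth density $p$ on $\mathbb R$ with finite mean such that $\int e^{\Phi(|t|)}p(t)\,dt<\infty$ and $|p^{(j)}|\le\delta^jp$ for all $j\ge1$.*

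Put $\mathcal E'=\mathcal E\cup\{e_1,\dots,e_m\}$. For each basis $\nu^1,\dots,\nu^m$ of $\mathbb R^m$ contained in $\mathcal E'$, let $u_j$ be the primitive integer vector with $\nu^j\cdot u_j>0$ and $\nu^i\cdot u_j=0$ for $i\ne j$. Let $X$ be the finite set of all these vectors, and take $N,R$ from Lemma 2.1. If $D$ is a box, then $X=\{e_1,\dots,e_m\}$. We write $\partial_u=u\cdot\nabla$.

**Lemma 4.2** *There is an $\varepsilon>0$, depending only on $W$ and $q$, with the following property. Let $\xi$ have a positive $C^2$ density $f$ whose partial derivatives of orders one and two are at most $f$ in absolute value. Suppose that for each $u\in X$ there is a $C^1$ function $f_u$ with*
$$f_u(s+Nu)-f_u(s)=N\partial_uf(s),\qquad|\nabla f_u|\le\varepsilon f . \tag{6}$$
*Then $Q$ is convex.*

PROOF. Below, $C$ denotes constants that depend only on $W$ and $q$. We have $f(s+y)\le e^{|y|_1}f(s)$, which justifies differentiating under the integral sign. Write $Q=\hat Q+E$, where
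$$\hat Q(z)=\int\hat v(s)f(s+z)\,ds,\qquad E(z)=\int r(s)f(s+z)\,ds .$$
The gradient of $\hat v$ jumps by $\gamma\nu$ across the normal cone of an edge $[\lambda,\lambda+\gamma\nu]$. So the distributional Hessian of $\hat v$ is $\sum_{\nu}\nu\nu^\top\sigma_\nu$, where $\sigma_\nu$ is a positive combination of surface measures on these cones. Put $\sigma_\nu=0$ for $\nu\in\mathcal E'\setminus\mathcal E$. Then
$$\nabla^2\hat Q(z)=\sum_{\nu\in\mathcal E'}\mu_\nu(z)\,\nu\nu^\top,\qquad\mu_\nu(z)=\int f(s+z)\,d\sigma_\nu(s)\ge0,$$
and $\mu_\nu(z+y)\le e^{|y|_1}\mu_\nu(z)$.

For $u\in X$, the identity in (6) gives
$$\nabla\partial_uE(z)=\frac1N\int\big(r(s)-r(s+Nu)\big)\nabla f_u(s+z+Nu)\,ds .$$
Using (2) and the inequality in (6), we obtain
$$|\nabla\partial_uE(z)|\le C\varepsilon\big(\hat Q(z+Ru)-2\hat Q(z)+\hat Q(z-Ru)\big)\le C\varepsilon\sum_\nu\mu_\nu(z)(\nu\cdot u)^2 . \tag{7}$$

Fix $z$. Choose a basis $\nu^1,\dots,\nu^m$ in $\mathcal E'$ that maximizes $\sum_j\mu_j$, where $\mu_j=\mu_{\nu^j}(z)$. Let $u_1,\dots,u_m\in X$ be the associated vectors. If $\nu\cdot u_j\ne0$, then $\nu$ can replace $\nu^j$ in the basis, so $\mu_\nu(z)\le\mu_j$. By (7) and the symmetry of second derivatives,
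$$|\partial_{u_i}\partial_{u_j}E(z)|\le C\varepsilon\min\{\mu_i,\mu_j\}\le C\varepsilon\sqrt{\mu_i\mu_j}.$$
For $y=\sum_jt_ju_j$ we have $|\nu^j\cdot y|\ge|t_j|$, and therefore
$$y^\top\nabla^2Q(z)\,y\ge\sum_j\mu_jt_j^2-C\varepsilon\Big(\sum_j\sqrt{\mu_j}\,|t_j|\Big)^2\ge(1-Cm\varepsilon)\sum_j\mu_jt_j^2 .$$
This is nonnegative for small $\varepsilon$. □

The next theorem does not assume integrality.

**Theorem 4.3** (a) *If $D$ is a box, then $Q$ is convex for some $\xi$ with independent components and exponentially decaying tails.*

(b) *Let $D$ not be a box, and let $\Phi$ be a weight. There is a $\xi$ with independent components, with $\mathbb Ee^{\Phi(|\xi_i|)}<\infty$ for all $i$, and with $Q$ convex, if and only if*
$$\int_1^\infty\frac{\Phi(t)}{t^2}\,dt<\infty .$$

PROOF. Both constructions use $f(s)=\prod_ip(s_i)$ and a small $\delta\in(0,1]$.

(a) The logistic density $p_0(t)=\delta/(4\cosh^2(\delta t/2))$ satisfies $|p_0'|\le\delta p_0$ and $|p_0''|\le\delta^2p_0$. The density $p(t)=N^{-1}\int_0^Np_0(t+\tau)\,d\tau$ satisfies the same inequalities, and $p_0\le e^{N\delta}p$. Obtain $f_{e_i}$ from $f$ by replacing the $i$th factor by $p_0$. The identity in (6) holds, and $|\nabla f_{e_i}|\le\sqrt m\,\delta e^{N\delta}f$. So Lemma 4.2 applies for small $\delta$.

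(b) Some row is coupled. If the integral diverges, Markov's inequality shows that every $\xi_i$ has a light tail, and Theorem 4.1 excludes convexity.

If the integral converges, take $p$ from Lemma 4.1, with $N\delta|u|_1\le\frac12$ for all $u\in X$. Then
$$|(N\partial_u)^jf|\le2^{-j}f,\qquad|\nabla(N\partial_u)^jf|\le\sqrt m\,\delta\,2^{-j}f .$$
Write $t/(e^t-1)=\sum_{j\ge0}b_jt^j$, where $|b_j|\le1$. As in the Euler–Maclaurin formula, put $f_u=\sum_jb_j(N\partial_u)^jf$. The series and its gradient converge locally uniformly, and $|\nabla f_u|\le2\sqrt m\,\delta f$. The same estimates justify Taylor expansion and rearrangement in
$$f_u(s+Nu)-f_u(s)=\sum_{j\ge0}\sum_{k\ge1}\frac{b_j}{k!}(N\partial_u)^{j+k}f(s)=N\partial_uf(s).$$
Again Lemma 4.2 applies for small $\delta$. □

Thus, if $D$ is not a box, independent components with tails $O(e^{-t/\log^2t})$ can make $Q$ convex, whereas components with tails $O(e^{-t/\log t})$ cannot.

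## 5 Convex approximation of simple integer recourse

We return to (1), for a density $f$ with total variation $|\Delta|f\le V$. The best error bound in [5] is $(q^++q^-)V/8$, and it is conjectured there to be rather sharp. Define
$$H(V)=\begin{cases}V/16,&0<V\le4,\\ 1/2-1/V,&V\ge4.\end{cases}$$
Romeijnders, van der Vlerk and Klein Haneveld [13] introduced the shifted LP relaxation. Their bound, which is optimal for one-sided costs, gives $(q^++q^-)H(V)$ for (1). The refinements in [9] require derivatives of $f$.

We replace the sum of the costs by their maximum. Let $\bar q=\max\{q^+,q^-\}$ and $\underline q=\min\{q^+,q^-\}$. Put $Q^*(z)=\mathbb E\,v^*(\xi-z)$, where
$$v^*(s)=q^+(s+\tfrac12)^++q^-(s-\tfrac12)^--\tfrac12\underline q\,(\tfrac12-|s|)^+ .$$
The first two terms form the shifted LP relaxation. Without the third, the error equals $(q^++q^-)H(1)$ when $\xi-z$ is uniform on $[-1,1]$, so a correction is needed.

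The slope of $v^*$ jumps by $q^+-\underline q/2$, $\underline q$ and $q^--\underline q/2$ at $-\frac12$, $0$ and $\frac12$. Hence $Q^*$ is convex. Up to a constant, it is the continuous simple recourse function with right-hand side $\xi+\vartheta$. Here $\vartheta$ is independent of $\xi$ and takes the values $\frac12,0,-\frac12$ with probabilities proportional to these jumps.

**Theorem 5.1** *If $\xi$ has finite mean and a density with $|\Delta|f\le V$, then*
$$\|\tilde Q-Q^*\|_\infty\le\max\{q^+,q^-\}\,H(V).$$
*For all costs and all $V>0$ there is a density with $|\Delta|f=V$ for which no convex function has a smaller error.*

PROOF. Let $\chi(s)=\lceil s\rceil-s-\frac12$. Put $\chi_1(s)=\chi(s)$ for $s>-\frac12$, and $\chi_1(s)=0$ otherwise. Put $\chi_2(s)=\chi(|s|)$ for $|s|>\frac12$, and $\chi_2(s)=\frac12(\frac12-|s|)$ otherwise. Almost everywhere,
$$q^+\lceil s\rceil^++q^-\lfloor s\rfloor^--v^*(s)=(q^+-\underline q)\chi_1(s)+(q^--\underline q)\chi_1(-s)+\underline q\,\chi_2(s). \tag{8}$$
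The three coefficients are nonnegative and add up to $\bar q$.

Let $\psi(\ell)=\ell(1-\ell)/2$ for $\ell\le\frac12$, and $\psi(\ell)=\frac18$ for $\ell\ge\frac12$. We claim that $|\int_I\chi_k|\le\psi(\ell)$ for $k=1,2$ and every interval $I$ of length $\ell$.

The primitives of $\chi_1$ and $\chi_2$ can be chosen with ranges $[-\frac18,0]$ and $[-\frac1{16},\frac1{16}]$. This settles $\ell\ge\frac12$. If $\ell<\frac12$, then $I$ meets at most one maximal interval on which $\chi_k$ is positive, and at most one on which it is negative. On each such interval, either $|\chi_k|$ runs between $0$ and $\frac12$ with slope $\pm1$, or $|\chi_k|\le\frac14$. In both cases the contribution is at most $\ell(1-\ell)/2$ in absolute value, which proves the claim.

By the coarea formula, for almost every $t>0$ the set $\{f>t\}$ is, up to a null set, a union of $n(t)$ disjoint bounded intervals, and $M=\int_0^\infty n(t)\,dt\le V/2$. Their total length integrates to 1. Write $f=\int_0^\infty1_{\{f>t\}}\,dt$, apply the claim to each interval, and use Jensen's inequality for the concave function $\psi$. This gives
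$$|\mathbb E\,\chi_k(\pm(\xi-z))|\le M\psi(1/M)\le\tfrac V2\,\psi(2/V)=H(V),$$
where the second inequality holds because $\psi(\ell)/\ell$ is nonincreasing. The upper bound now follows from (8).

For the lower bound we may assume, by reflection, that $\bar q=q^+$. Let $\xi\ge0$, and let $P(z)=\mathbb E\chi(\xi-z)$, which has period 1. For $z\le0$,
$$\tilde Q(z)=q^+\big(\mathbb E\xi+\tfrac12-z+P(z)\big).$$
Let $G$ be convex with $\|\tilde Q-G\|_\infty<\infty$. Then $G(z)+q^+z$ is convex and bounded on $(-\infty,0]$, so it has a limit at $-\infty$. Consequently
$$\|\tilde Q-G\|_\infty\ge\tfrac12q^+(\sup P-\inf P).$$

If $V\ge4$, take $\xi$ uniform on $[0,2/V]$. Then $P(0)=-P(2/V)=H(V)$. If $V<4$, note that the uniform density on $[0,k+\frac12]$, $k\in\mathbb Z_+$, satisfies $P(0)=-P(\frac12)=|\Delta|f/16$. All three quantities are linear under mixing of these densities. A mixture of $k=0$ and a large $k$ has $|\Delta|f=V$, as required. □

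For $V\le4$, the bound of [5] thus exceeds the exact worst-case value by a factor between 2 and 4. For a simple recourse model with several rows, summation gives the bound $\sum_i\max\{q_i^+,q_i^-\}H(|\Delta|f_i)$ in terms of the marginal densities.

## 6 Concluding remarks

For simple recourse, convexity is a property of the marginal distributions. Every edge of the dual polytope that is not parallel to an axis adds a condition on the joint distribution, and independent light-tailed components cannot meet it. Perturbing such components by independent uniform variables, as in [5], therefore never makes a model with coupled rows convex.

Our description is complete for two-sided simple recourse, and for integral models in the settings of Theorems 3.3 and 4.2. In the remaining cases we have necessary conditions and the existence results of Theorem 4.3, but no characterization. The proofs of necessity use convexity on the whole space. They do not exclude convexity on a bounded first-stage feasible set.

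## A Appendix

### A.1 Proof of Lemma 2.1

Add slack variables, writing $W'=[W,-I]$ and $q'=(q,0)$. By proximity there is an integer $L$ such that, for every $s$, every optimal solution of $\min\{q'y:W'y=s,\ y\ge0\}$ is within $\ell_\infty$-distance $L$ of an optimal solution of the problem in which the first $n$ variables are integer.

For $u\in X$, intersect the cone $\{(g,\tau):W'g=\tau u,\ \tau\ge0\}$ with each closed orthant, and choose finitely many integer generators of each intersection. Let $M$ be the total number of generators, over all $u$ and all orthants. Let $N$ be a positive common multiple of their positive $\tau$-entries, and put $R_0=(L+1)NM$.

Suppose that $\hat v(s+tu)=\hat v(s)+\sigma t$ for $|t|\le R_0$. Let $y^\pm$ be optimal LP solutions at $s\pm R_0u$. Write
$$(y^+-y^-,2R_0)=\sum_i\alpha_i(g_i,\tau_i),\qquad\alpha_i>0,$$
using at most $M$ generators from one orthant. The vector $y^-+\alpha_ig_i$ lies coordinatewise between $y^-$ and $y^+$, so it is feasible at $s+(\alpha_i\tau_i-R_0)u$. As $0\le\alpha_i\tau_i\le2R_0$, it follows that $q'g_i\ge\sigma\tau_i$. The sum of these inequalities with weights $\alpha_i$ is an equality, so each is an equality.

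Choose $i$ with $\alpha_i\tau_i\ge2R_0/M$, and put $g=(N/\tau_i)g_i$. This vector is integer, with $W'g=Nu$ and $q'g=\sigma N$. The LP solution $y=(y^++y^-)/2$ is optimal at $s$, and coordinatewise
$$y\ge\tfrac12|y^+-y^-|\ge\tfrac12\alpha_i|g_i|\ge(L+1)|g| .$$
By proximity, some optimal integer solution $y^*$ at $s$ satisfies $y^*\ge|g|$. Then $y^*\pm g$ is feasible at $s\pm Nu$, and therefore $r(s\pm Nu)\le r(s)$.

Put $R=R_0+N+1$. If $t\mapsto\hat v(s+tu)$ is affine for $|t|\le R-1$, we apply the above at $s$ and at $s+Nu$, and obtain $r(s+Nu)=r(s)$. Otherwise this function has a kink in $(-R+1,R-1)$. Its slope jumps there by at least the smallest positive difference $\delta_u$ between values of $\lambda\cdot u$ at vertices of $D$. The second difference in (2) is then at least $\delta_u$. Since $r$ is bounded and $X$ is finite, (2) follows. □

### A.2 Proof of Lemma 4.1

By adding $\sqrt t$ we may assume that $\Phi(t)\ge\sqrt t$. Choose $\delta_k\in(0,2^{-k}]$ so small that $\Phi_k(t)=\min\{\Phi(t),\delta_kt\}$ satisfies $\int_1^\infty\Phi_k(t)t^{-2}dt\le2^{-k}$. Then $\Psi=\Phi+\sum_{k\ge1}\Phi_k$ is a weight with a finite integral. Since $\Phi(t)/t\to0$, each $\Phi_k$ eventually equals $\Phi$, so $\Psi/\Phi\to\infty$. Like every weight, $\Psi$ is subadditive and $\Psi(t)/t$ is nonincreasing.

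By Ingham's theorem, some nonzero continuous function with compact support has a Fourier transform $\kappa_0(t)=O(e^{-\Psi(|t|)})$. After a translation, $\kappa_0(0)\ne0$. Normalize $|\kappa_0(t)\kappa_0(-t)|^2$ to a density $\kappa$. This density is even, $\kappa(0)>0$, and $\kappa(t)=O(e^{-4\Psi(|t|)})$. Its transform $\hat\kappa(\omega)=\int\kappa(t)e^{-\mathrm i\omega t}dt$ is supported in some interval $[-a,a]$.

Let $p_1$ be the normalized convolution of $\kappa$ with $e^{-\Psi(|\cdot|)}$. Its transform is also supported in $[-a,a]$. By subadditivity, $p_1(t)e^{\Psi(|t|)}$ lies between two positive constants. Define
$$k(t)=\frac{\kappa(t)}{2\pi\kappa(0)}\int_{-2a}^{2a}\mathrm i\omega e^{\mathrm i\omega t}\,d\omega .$$
Since $\hat\kappa$ is even, for $|\omega|\le a$ we have
$$\hat k(\omega)=\frac1{2\pi\kappa(0)}\int\hat\kappa(\tau)\,\mathrm i(\omega-\tau)\,d\tau=\mathrm i\omega .$$
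Hence $p_1^{(j)}$ is obtained by convolving $p_1$ with $k$ a total of $j$ times. Now $k(t)=O(e^{-4\Psi(|t|)})$ and $p_1(t-\tau)\le Ce^{\Psi(|\tau|)}p_1(t)$. So $|k|*p_1\le Mp_1$ for some constant $M$, and by induction $|p_1^{(j)}|\le M^jp_1$.

Finally, put $p(t)=p_1(t/\sigma)/\sigma$ with $\sigma=\max\{1,M/\delta\}$. Then $|p^{(j)}|\le\delta^jp$. For large $t$ we have $\Psi(t/\sigma)\ge\Psi(t)/\sigma\ge2\Phi(t)$, so $p(t)=O(e^{-2\Phi(|t|)})$. Both integrability assertions follow from $\Phi(t)\ge\sqrt t$. □

## References

[1] E.R. van Beesten, W. Romeijnders, D.P. Morton. Pragmatic distributionally robust optimization for simple integer recourse models. arXiv:2206.13250.

[2] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986) 251–264.

[3] R.E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra Appl.* 2 (1969) 451–558.

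[4] A.E. Ingham. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934) 29–32.

[5] W.K. Klein Haneveld, L. Stougie, M.H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Math. Program.* 108 (2006) 435–473.

[6] P. Koosis. *The Logarithmic Integral I.* Cambridge University Press, 1988.

[7] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245.

[8] N. van der Laan, W. Romeijnders. A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Math. Program.* 190 (2021) 761–794.

[9] N. van der Laan, W. Romeijnders, M.H. van der Vlerk. Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Comput. Manag. Sci.* 15 (2018) 325–349.

[10] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330.

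[11] W. Romeijnders, R. Schultz, M.H. van der Vlerk, W.K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J. Optim.* 26 (2016) 426–447.

[12] W. Romeijnders, M.H. van der Vlerk, W.K. Klein Haneveld. Convex approximations for totally unimodular integer recourse models: a uniform error bound. *SIAM J. Optim.* 25 (2015) 130–158.

[13] W. Romeijnders, M.H. van der Vlerk, W.K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Math. Program.* 157 (2016) 3–46.

[14] G. Strang, G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, Cremonese, 1973. (Condition (3) is an analogue, with lines in place of lattice points, of their vanishing conditions.)

[15] M.H. van der Vlerk. Convex approximations for complete integer recourse models. *Math. Program.* 99 (2004) 297–310.
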